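# Sharp Label-Rate Exponents for Transductive Learning with Spectral Filters on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network is trained on $m$ nodes drawn without replacement from $N$ and is tested on the rest. We ask for which $\theta$ its expected generalization gap is $O((N/m)^\theta/\sqrt m)$, uniformly over weighted graphs and $m\le N/2$. The network is a Frobenius-bounded ReLU network with one hidden layer, followed by a spectral filter $g$. Losses are Lipschitz but may be unbounded, and features are bounded in mean square.

For every bounded filter that is analytic at the two ends of the spectrum, we determine the infimum of the valid exponents. It is decided by how far $g$ continues holomorphically within an explicit family of regions, which grow from the interval $(-1,1)$ to the unit disc. Every exponent in $[0,1/2]$ occurs. For example, $1/(1+8x^2)$ has exponent exactly $1/4$. The excess risk of empirical risk minimization has the same exponent. In contrast, a computationally inefficient learner that uses the unlabeled nodes attains $O(1/\sqrt m)$ for every bounded filter.

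## 1 Introduction

In transductive learning [22], the learner sees a finite population and the labels of a random subset, and must predict the remaining labels. The theory rests on inequalities for empirical processes sampled without replacement. These were developed for bounded losses in [5, 21, 24], and the manuscript [1] studies sub-Gaussian and sub-exponential losses.

A main application is node classification with graph neural networks (GNNs), where the label rate $m/N$ is often very small. It therefore matters whether a larger graph requires more labels. Tang and Liu [20] bound the generalization gap at the rate $\sqrt N/m$ for $m\le N/2$, which is uninformative below $\sqrt N$ labels. The manuscript [1] aims to replace this rate by $1/\sqrt m$. Both bounds contain a Lipschitz constant that depends on row sums of the propagation matrix and can grow with the graph. Other analyses use stability [23], Rademacher complexity [6, 16], or the frequency response of a spectral filter [17]. To our knowledge, none identifies how the worst-case gap of a given architecture depends on the label rate.

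The two rates above are the cases $\theta=1/2$ and $\theta=0$ of $(N/m)^\theta/\sqrt m$. We show that each filter has its own exponent and that all intermediate values occur. The exponent cannot be read from the size or smoothness of the frequency response. It is set by the position of the filter's singularities in the complex plane.

Section 2 fixes the setting, Section 3 gives the upper bounds, and Section 4 gives the matching lower bound and its consequences. Proofs are in the Appendix. For Frobenius-bounded ReLU networks, Lipschitz losses and features bounded in mean square, our contributions are the following.

- We prove deviation inequalities with no dependence on width, feature dimension or node degrees. Their exponent does not grow with depth (Theorems 1 and 2).
- For one hidden layer, we prove that a bound with exponent $\theta<1/2$ on all weighted graphs forces the filter to be holomorphic on an explicit region (Theorem 3). For filters analytic at $\pm1$, this determines the exponent of both uniform convergence and empirical risk minimization (Theorem 4).
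- We show that a different, inefficient learner has exponent zero for every bounded filter (Theorem 5).

## 2 Preliminaries for Transductive Learning on Graphs

A *graph* on $N$ nodes is a symmetric matrix $A$ of nonnegative weights, with loops allowed. Let $D$ be the diagonal matrix of its row sums, and put
$$\tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.$$
This matrix is symmetric and entrywise nonnegative, and $\|\tilde A\|\le1$. Here $\|\cdot\|$ is the spectral or Euclidean norm. A *filter* is a bounded function $g:[-1,1]\to\mathbb R$, and $g(\tilde A)$ is defined spectrally. Node $v$ has a feature vector $x_v$, which is a row of $X$, and a loss $\ell_v:\mathbb R\to\mathbb R$, which encodes its label.

**Definition 1 (Networks).** Let $\sigma(x)=\max(x,0)$, and let $T_1,\dots,T_L$ be real symmetric $N\times N$ matrices. The class $\mathcal F(T_1,\dots,T_L)$ consists of the vectors $H_L\in\mathbb R^N$ given by
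$$H_0=XW_0,\qquad H_l=T_l\,\sigma(H_{l-1})W_l,\qquad \|W_l\|_F\le1\quad(0\le l\le L).$$
The hidden widths are arbitrary. We write $\mathcal F_g=\mathcal F(g(\tilde A))$.

The class $\mathcal F_g$ is the predict-then-propagate architecture of [9] with a general filter. Rescaling the neurons shows that
$$\mathcal F_g=\Big\{g(\tilde A)\sum_jc_j\sigma(Xw_j):\ \sum_j|c_j|\,\|w_j\|\le1\Big\}.\tag{1}$$
In particular, it is compact and absolutely convex.

The training set $S$ is a uniform random $m$-subset of the nodes, with $1\le m<N$. Put $u=N-m$ and $\rho=m/N$. The learner sees $A$, $X$ and $(\ell_v)_{v\in S}$. Let $\hat R_m(f)$, $R_u(f)$ and $R_N(f)$ be the averages of $\ell_v(f_v)$ over $S$, its complement, and all nodes. For a class $\mathcal F$, the *generalization gap* and the *excess risk* are
$$\Delta=\sup_{f\in\mathcal F}\big(R_u(f)-\hat R_m(f)\big),\qquad \varepsilon_u(f)=R_u(f)-\inf_{f'\in\mathcal F}R_u(f').$$
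An empirical risk minimizer (ERM) $\hat f$ minimizes $\hat R_m$ over $\mathcal F$.

**Assumption 1.** The features satisfy $\frac1N\sum_v\|x_v\|^2\le1$, and every $\ell_v$ is 1-Lipschitz.

**Remark 1.** Individual features, predictions and losses may grow with $N$. Other norm bounds follow by scaling, and a filter placed before the first layer can be absorbed into $X$. Theorem 3 uses only *hinge instances*, in which $\|x_v\|\le1$ and $\ell_v(z)=\sigma(1-y_vz)$ with $y_v=\pm1$.

Below, $C$ and $c$ denote positive absolute constants.

## 3 Deviation Inequalities with Unbounded Losses

We measure a propagation matrix by its action on random node signals.

**Definition 2.** Let $2\le p<\infty$. For random vectors $F_1,\dots,F_N$ in a complex Euclidean space, defined on a finite probability space, set
$$\|F\|_{(p)}=\Big(\sum_v\big(\mathbb E\|F_v\|^p\big)^{2/p}\Big)^{1/2}.$$
Write $(TF)_v=\sum_wT_{vw}F_w$. Then $\|T\|_{(p)}$ is the least constant such that $\|TF\|_{(p)}\le\|T\|_{(p)}\|F\|_{(p)}$ for all such $F$.

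Note that $\|T\|=\|T\|_{(2)}\le\|T\|_{(p)}$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<\theta\le1/2$ and $\Lambda=\prod_l\|T_l\|_{(1/\theta)}$. For the class $\mathcal F(T_1,\dots,T_L)$ and any ERM $\hat f$,*
$$\max\{\mathbb E\Delta,\ \mathbb E\varepsilon_u(\hat f)\}\le C\,\frac Nu\cdot\frac{\sqrt L\,\Lambda\,(N/m)^\theta}{\sqrt m}.$$
*If the losses are also nonnegative and $b_0^2=\frac1N\sum_v\ell_v(0)^2$, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le C\,\frac Nu\cdot\frac{\sqrt L\,\Lambda\,(N/m)^\theta+(b_0+\Lambda)\sqrt{\log(2/\delta)}}{\sqrt m}.$$

**Remark 2.** The confidence term is sub-Gaussian although only second moments are assumed. The bound on $\Delta$ covers every training algorithm whose weights obey the norm constraint. Our constraint is in Frobenius norm, whereas [1, 20] use spectral norms. The proof combines the layer peeling of [10] with a change of density in the spirit of Maurey's factorization theorems [18].

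To bound $\|g(\tilde A)\|_{(p)}$ on all graphs at once, we use the following regions.

**Definition 3.** For $0\le\theta<1/2$, put $\gamma=1-2\theta$ and
$$D_\theta=\Big\{\frac{\cosh\zeta}{\cosh t}:\ t>0,\ |\mathrm{Re}\,\zeta|<\gamma t\Big\},\qquad K_\theta=\Big\{\frac{\cosh\zeta}{\cosh t}:\ t\ge0,\ |\mathrm{Re}\,\zeta|\le\gamma t\Big\}.$$

Thus $D_\theta$ is the union over $t>0$ of the centered open ellipses with semi-axes $\cosh(\gamma t)/\cosh t$ and $\sinh(\gamma t)/\cosh t$. It meets the real line in $(-1,1)$ and shrinks to that interval as $\theta\uparrow1/2$. The region $D_0$ is the open unit disc.

**Theorem 2.** *Let $0<\theta<1/2$ and $\epsilon>0$. Suppose $g$ extends holomorphically to a neighborhood of $U=\{z:\mathrm{dist}(z,K_\theta)\le\epsilon\}$. Then on every graph,*
$$\|g(\tilde A)\|_{(1/\theta)}\le(1+1/\epsilon)\max_U|g|.$$

**Remark 3.** When $e^{2t}$ is an integer, the closed ellipse with parameter $t$ is the $\ell^{1/\theta}$-spectrum of simple random walk on the tree of degree $e^{2t}+1$ [8]. The proof reduces a numerical range to a two-point computation. This device comes from the theory of symmetric Markov semigroups [11, 15], where the corresponding region is a sector; see also [4].

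## 4 Sharp Generalization Bounds for Transductive Learning

### 4.1 The Exponent of Uniform Convergence and ERM

Our main step is a converse to Section 3. It assumes no regularity of the filter.

**Theorem 3.** *Let $g$ be any filter and $0\le\theta<1/2$. Suppose there is $C_0<\infty$ such that the class $\mathcal F_g$ satisfies*
$$\mathbb E\Delta\le C_0\,\frac{(N/m)^\theta}{\sqrt m}\tag{2}$$
*on all hinge instances on weighted graphs with $m\le N/2$. Then $g|_{(-1,1)}$ extends holomorphically to $D_\theta$. The same conclusion holds if (2) is assumed for $\mathbb E\varepsilon_u(\hat f)$ in place of $\mathbb E\Delta$, for some choice of ERM.*

Define
$$\theta(g)=\inf\{\theta\in[0,1/2):\ g|_{(-1,1)}\text{ extends holomorphically to }D_\theta\},$$
with $\theta(g)=1/2$ if the set is empty. Call $g$ *analytic at $\pm1$* if it equals a convergent power series on a neighborhood in $[-1,1]$ of each endpoint.

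**Theorem 4 (The label-rate exponent).** *Let $g$ be a filter that is analytic at $\pm1$. Consider the exponents $\theta\ge0$ for which (2) holds for $\mathcal F_g$, with some $C_0=C_0(g,\theta)$, on all weighted graphs under Assumption 1 and for all $m\le N/2$. Their infimum is exactly $\theta(g)$.*

*The infimum is unchanged if $\Delta$ is replaced by the excess risk of any ERM, or if only hinge instances are considered.*

**Remark 4 (Examples).**

- Polynomials, heat kernels and personalized PageRank have exponent $0$.
- Every filter that fails to be real-analytic on $(-1,1)$ has exponent $1/2$. This includes ideal band-pass filters and nonzero $C^\infty$ bumps supported inside the interval.
- Rational filters, such as those of [3], give every intermediate value. For $0<\theta<1/2$, the filter
$$g(x)=\frac1{1+x^2/y^2},\qquad y=\max_{t>0}\frac{\sinh((1-2\theta)t)}{\cosh t},$$
has exponent $\theta$. Indeed, its poles $\pm iy$ lie in $D_{\theta'}$ exactly when $\theta'<\theta$.

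For $\theta=1/4$ we get $y=\max_s s/(1+2s^2)=1/\sqrt8$. So $1/(1+8x^2)$ has the critical rate $N^{1/4}m^{-3/4}$.

**Remark 5 (Scope).** For a network of fixed depth with filters $g_1,\dots,g_L$ analytic at $\pm1$, the upper bound holds for every $\theta>\max_l\theta(g_l)$. The lower bound is proved for one hidden layer. Its graphs are weighted and irregular, and $m$ tends to infinity at each fixed label rate. Theorem 4 therefore identifies the best exponent of a uniform bound, and does not assert that this bound is attained at every pair $(m,N)$.

For the ideal low-pass filter, the rate $\sqrt N/m$ is attained up to logarithms for all $m\ge\sqrt N$, even on unweighted regular graphs.

**Proposition 1.** *Let $g(x)=\mathbf 1\{x>0\}$. For infinitely many $N$ there are a simple 5-regular graph, features with $\|x_v\|\le1$, and losses that are each a hinge loss or zero, such that for all $m<N$ the class $\mathcal F_g$ satisfies*
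$$\mathbb E\Delta\ge\frac c{\log^5N}\min\Big\{1,\frac{\sqrt N}m\Big\}.$$

### 4.2 Removing the Exponent with Unlabeled Nodes

A transductive learner can compute the distance between two networks over all $N$ nodes without any labels. This suffices to remove the dependence on the label rate.

**Theorem 5.** *Let $g_1,\dots,g_L$ be any filters. There is a learner with output $\tilde f\in\mathcal F(g_1(\tilde A),\dots,g_L(\tilde A))$ such that, under Assumption 1 and for $m\le N/2$,*
$$\mathbb E\,\varepsilon_u(\tilde f)\le C\sqrt{\frac Lm}\ \prod_l\|g_l\|_\infty.$$

**Remark 6.** The learner combines generic chaining with robust estimation of each increment, an idea due to Bartl and Mendelson [2]. We claim no computational efficiency. Together, Theorems 3 and 5 show that ERM over $\mathcal F_g$ has a suboptimal exponent whenever $\theta(g)>0$.

## 5 Conclusion

For norm-bounded networks with one hidden layer on weighted graphs, and filters analytic at $\pm1$, the worst-case exponent of the label rate is determined by holomorphic continuation to the regions $D_\theta$. Uniform convergence and ERM pay this exponent, while a chaining learner does not. We leave open the critical case $\theta=\theta(g)<1/2$, the upper bound for filters singular at $\pm1$, and the exponent of a general filter on regular graphs.

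## A Additional Definitions and Lemmata

Let $\epsilon_v$ be independent random signs and $G$ a standard Gaussian vector. Write $\|f\|_N=\|f\|/\sqrt N$, and let $|B|$ be the entrywise absolute value of a matrix $B$. The first four lemmata are known results.

**Lemma 1 (Contraction [14, (4.20)]).** *Let $\Phi$ be convex and increasing, let each $\varphi_v$ be 1-Lipschitz with $\varphi_v(0)=0$, and let $\mathcal F\subset\mathbb R^N$ be bounded. Then*
$$\mathbb E\Phi\Big(\sup_f\sum_v\epsilon_v\varphi_v(f_v)\Big)\le\mathbb E\Phi\Big(\sup_f\sum_v\epsilon_vf_v\Big).$$

**Lemma 2 ([13, Theorem 1.1]).** *Let $Z=\sup_h\sum_vh_v(\xi_v)$, where the $\xi_v$ are independent and the class is countable. Suppose $\mathbb Eh_v(\xi_v)=0$, $|h_v|\le\tau$ and $\sum_v\mathbb Eh_v(\xi_v)^2\le V$. With probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+\sqrt{2Vx}+4\tau x$.*

**Lemma 3 (Bernstein's inequality, via [12, Theorem 4]).** *Let $h\in[-\tau,\tau]^N$. With probability at least $1-2e^{-x}$, the averages of $h$ over $S$ and over all nodes differ by at most $\|h\|_N\sqrt{2x/m}+\tau x/m$.*

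**Lemma 4 (Majorizing measures [19]).** *Every nonempty bounded $\mathcal F\subset\mathbb R^N$ has subsets $F_s$, with $|F_0|=1$ and $|F_s|\le2^{2^s}$, such that*
$$\sup_f\sum_{s\ge0}2^{s/2}\,\mathrm{dist}(f,F_s)\le C\,\mathbb E\sup_f\langle G,f\rangle.$$

We also use a representation of parity by ReLU units. For integers $x\ge0$,
$$\Psi_k(x):=(-1)^x\,\mathbf 1\{x\le k\}=\sum_{j=1}^{k+1}c_j\,\sigma(j-x),\qquad|c_j|\le4.\tag{3}$$
To see this, take $c_j=\Psi_k(j-1)-2\Psi_k(j)+\Psi_k(j+1)$. Both sides then vanish for $x>k$ and have the same second differences.

**Lemma 5.** *For $0<\theta<1/2$, the set $K_\theta$ is compact, convex and contained in the closed unit disc. Moreover, $K_\theta\subset D_{\theta_0}\cup\{\pm1\}$ whenever $0\le\theta_0<\theta$.*

*Proof.* Let $E_t$ be the closed filled ellipse with parameter $t$, so that $E_0=[-1,1]$. These sets lie in the closed unit disc, vary continuously, and shrink to $0$ as $t\to\infty$. Their union $K_\theta$ is therefore compact. The final inclusion follows from Definition 3.

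The squared support function of $E_t$ in direction $e^{i\phi}$ is
$$\frac{\cos^2\phi+\sinh^2\gamma t}{\cosh^2t}.$$
Its derivative in $t>0$ has the sign of $k(t)-\cos^2\phi$, where $k(t)=\frac\gamma2\sinh(2\gamma t)\coth t-\sinh^2\gamma t$. By strict concavity of $\tanh$,
$$k'(t)=\frac{\gamma\cosh2t\,\cosh2\gamma t}{2\sinh^2t}\,\big(\gamma\tanh2t-\tanh2\gamma t\big)<0.$$
So in each direction the support function has a unique maximizer $t\ge0$.

Each supporting line of $\mathrm{conv}\,K_\theta$ thus meets $K_\theta$ inside a single convex set $E_t$. Hence the boundary of $\mathrm{conv}\,K_\theta$ lies in $K_\theta$. Since $K_\theta$ is star-shaped about $0$, it equals its convex hull. ∎

## B Proofs of Section 3

Throughout, $p=1/\theta$ and $\gamma=1-2\theta$. The exponent conjugate to $p/2$ is $1/\gamma$, read as $\infty$ when $\gamma=0$.

**Lemma 6.** *Let $T$ be real symmetric. Let $\mu$ be a random vector in $\mathbb R_+^N$ on a finite probability space, with $\max_v\|\mu_v\|_{L_{1/\gamma}}\le a$. Then there is a random vector $\mu'$ in $\mathbb R_+^N$ on the same space such that*
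$$\max_v\|\mu'_v\|_{L_{1/\gamma}}\le a\|T\|_{(p)}^2\qquad\text{and}\qquad T\,\mathrm{diag}(\mu)\,T\preceq\mathrm{diag}(\mu')\ \text{ almost surely}.$$

*Proof.* Discard null atoms. Let $\mathcal M$ be the compact convex set of nonnegative $\mu'$ obeying the norm bound. Write a random positive semidefinite matrix as $\Gamma=FF^\top$, where $F$ has rows $F_v$. Hölder's inequality and its equality case give
$$\mathbb E\,\mathrm{tr}\big(T\,\mathrm{diag}(\mu)\,T\,\Gamma\big)=\sum_v\mathbb E\,\mu_v\|(TF)_v\|^2\le a\|T\|_{(p)}^2\|F\|_{(p)}^2=\max_{\mu'\in\mathcal M}\mathbb E\,\mathrm{tr}\big(\mathrm{diag}(\mu')\Gamma\big).$$
Apply the minimax theorem on $\mathcal M\times\{\Gamma\succeq0:\mathbb E\,\mathrm{tr}\,\Gamma\le1\}$. It yields a single $\mu'$ that works for all $\Gamma$. Taking $\Gamma$ supported on one atom gives the matrix inequality. ∎

**Lemma 7.** *Let $\xi_v$ be independent Bernoulli variables with mean $\rho\in(0,1]$, independent of $G$. In the setting of Theorem 1,*
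$$\mathbb E\sup_f\sum_v\xi_vG_vf_v\le3\sqrt L\,\Lambda\,\rho^{1/2-\theta}\sqrt N.$$

*Proof.* Start from $\mu^L=\xi$ and apply Lemma 6 repeatedly. We obtain functions $\mu^{L-1},\dots,\mu^0$ of $\xi$ with
$$T_l\,\mathrm{diag}(\mu^l)\,T_l\preceq\mathrm{diag}(\mu^{l-1}),\qquad\mathbb E\mu^0_v\le\Lambda^2\rho^\gamma.$$

Condition on $\xi$, and let $G^l\sim N(0,\mathrm{diag}\,\mu^l)$. Put $\mathcal F_l=\mathcal F(T_1,\dots,T_l)$ and $\mathcal F_0=\{Xw:\|w\|\le1\}$. For $\lambda>0$, define
$$\Phi_l=\mathbb E\exp\Big(\lambda\sup_{f\in\mathcal F_l}\langle G^l,f\rangle\Big).$$

By homogeneity and Cauchy–Schwarz, every element of $\mathcal F_l$ is $T_l$ applied to an absolutely convex combination of elements of $\sigma(\mathcal F_{l-1})$. Also, $G^{l-1}$ has the law of $T_lG^l$ plus an independent centered Gaussian vector. Jensen's inequality and symmetry give
$$\Phi_l\le\mathbb E\exp\Big(\lambda\sup_{f\in\mathcal F_{l-1}}|\langle G^{l-1},\sigma(f)\rangle|\Big)\le2\,\mathbb E\exp\Big(\lambda\sup_{f\in\mathcal F_{l-1}}\langle G^{l-1},\sigma(f)\rangle\Big)\le2\Phi_{l-1}.$$
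The last step is Lemma 1, applied conditionally on the numbers $|G^{l-1}_v|$.

Let $s^2=\sum_v\mu_v^0\|x_v\|^2$. Gaussian concentration for $\|X^\top G^0\|$ gives $\Phi_0\le\exp(\lambda s+\lambda^2s^2/2)$. Optimizing over $\lambda$, we find
$$\mathbb E\sup_{f\in\mathcal F_L}\langle G^L,f\rangle\le\big(1+\sqrt{2L\log2}\big)s\le3\sqrt L\,s.$$
Finally, average over $\xi$ and use $\mathbb Es^2\le\Lambda^2\rho^\gamma N$. ∎

*Proof of Theorem 1.* Write $\ell(f)=(\ell_v(f_v))_v$ and $Z(\xi)=\sup_f\langle\rho\mathbf 1-\xi,\ell(f)\rangle$. Then $\Delta=\frac N{um}Z(\mathbf 1_S)$.

Draw $m'\sim\mathrm{Bin}(N,\rho)$ independently of $S$. Add or remove uniformly random nodes from $S$ to reach size $m'$. The indicator $\xi$ of the resulting set has independent Bernoulli coordinates.

Put $a=\mathbb E(m'-m)_+=\mathbb E(m-m')_+$, so that $a\le\frac12\sqrt{mu/N}$. Then $\mathbb E[\xi_v\mid S]$ equals $1-a/m$ on $S$ and $a/u$ off $S$. Hence
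$$\mathbb E[\xi\mid S]-\rho\mathbf 1=\Big(1-\frac{aN}{mu}\Big)(\mathbf 1_S-\rho\mathbf 1).$$
The factor is at least $1-2^{-1/2}>1/4$, because $mu/N\ge1/2$. Jensen's inequality gives $\mathbb EZ(\mathbf 1_S)\le4\mathbb EZ(\xi)$.

Symmetrization, Lemma 1, the comparison of signs with Gaussians, and Lemma 7 give
$$\mathbb EZ(\xi)\le2\,\mathbb E\sup_f\sum_v\epsilon_v\xi_vf_v\le C\sqrt L\,\Lambda\,\rho^{-\theta}\sqrt m.\tag{4}$$
This bounds $\mathbb E\Delta$. For an ERM we have $\varepsilon_u(\hat f)\le\Delta+\sup_f(\hat R_m(f)-R_u(f))$. The last term is the gap for the losses $-\ell_v$, so it obeys the same bound in expectation.

Now suppose the losses are nonnegative. Put $\kappa=b_0+\Lambda$, which we may assume positive, and let $x=\log(2/\delta)$ and $\tau=\kappa\sqrt{m/x}$. Since $\|f\|_N\le\Lambda$, we have $\|\ell(f)\|_N\le\kappa$. Define $\bar Z$ like $Z$, using the losses $\min(\ell_v,\tau)$. Then
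$$Z(\mathbf 1_S)\le\bar Z(\mathbf 1_S)+m\kappa^2/\tau=\bar Z(\mathbf 1_S)+\kappa\sqrt{mx}.$$

The function $\bar Z$ is coordinatewise nonincreasing. The event $\{m'\le m\}$ is independent of $S$, and it has probability at least $1/2$ because an integer binomial mean is a median. Therefore $\mathbb P(\bar Z(\mathbf 1_S)>y)\le2\,\mathbb P(\bar Z(\xi)>y)$ for all $y$. Apply Lemma 2 to a countable dense subclass with $V=m\kappa^2$, and use (4) for the truncated losses. ∎

*Proof of Theorem 2.* Let $\|F\|_{(p)}=1$. Write $F_v=\psi_vU_v$, where $\psi_v\ge0$, $\|\psi\|=1$ and $\mathbb E\|U_v\|^p=1$. The linear functional
$$\Phi(F')=\sum_v\psi_v\,\mathbb E\,\|U_v\|^{p-2}\langle F'_v,U_v\rangle$$
has norm at most one, and $\Phi(F)=1$. By symmetry of $\tilde A$,
$$\Phi(\tilde AF)=\sum_{v,w}\tilde A_{vw}\psi_v\psi_w\cdot\tfrac12\,\mathbb E\big[\|U_v\|^{p-2}\langle U_w,U_v\rangle+\|U_w\|^{p-2}\langle U_v,U_w\rangle\big].$$

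The bracket vanishes if either vector does. Otherwise write
$$\|U_v\|^p=se^t,\qquad\|U_w\|^p=se^{-t},\qquad\langle U_w,U_v\rangle=a\,e^{i\phi}\|U_v\|\|U_w\|,\quad0\le a\le1.$$
The bracket then equals
$$\big(\|U_v\|^p+\|U_w\|^p\big)\cdot a\,\frac{\cosh(\gamma t+i\phi)}{\cosh t}.$$
Since $K_\theta$ is convex and contains $0$, half its expectation lies in $K_\theta$. The weights $\tilde A_{vw}\psi_v\psi_w$ are nonnegative and sum to at most one, so $\Phi(\tilde AF)\in K_\theta$.

It follows that $\|(z-\tilde A)F\|_{(p)}\ge|z-\Phi(\tilde AF)|\ge\mathrm{dist}(z,K_\theta)$. Thus $\|(z-\tilde A)^{-1}\|_{(p)}\le1/\epsilon$ on $\partial U$. This convex curve lies in the disc of radius $1+\epsilon$, so its length is at most $2\pi(1+\epsilon)$. The claim follows from Cauchy's formula
$$g(\tilde A)=\frac1{2\pi i}\oint_{\partial U}g(z)(z-\tilde A)^{-1}\,dz.\qquad∎$$

## C Proofs of Section 4

### C.1 Proofs of Subsection 4.1

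The proof of Theorem 3 has three parts. Lemma 8 turns the statistical hypothesis into an inequality for signed matrices. Lemma 9 applies it to matrices that imitate a tree with real branching number $e^{2t}$. The resulting decay of coefficients then forces holomorphic continuation, as in Bernstein's classical theorem on polynomial approximation. Both lemmata assume either hypothesis of Theorem 3.

**Lemma 8.** *Let $B$ be a real symmetric matrix on a finite set $V$, with $\||B|\|<1$. Let $V_0\subset V$ have at least two elements, and let $Y$ be a matrix whose rows are indexed by $V$ and vanish on $V_0$. Suppose that for each $a\in V_0$ there is a vector*
$$\phi_a=\sum_jc_{aj}\,\sigma(Yw_{aj}),\qquad\sum_j|c_{aj}|\,\|w_{aj}\|\le\Gamma,$$
*such that $g(B)\phi_a$ restricted to $V_0$ equals $\tau e_a$. Then*
$$|\tau|\le640\,C_0\,\Gamma\,\|Y\|_F\,|V_0|^{\theta-1/2}.$$

*Proof.* Assume $\tau\ne0$. By scaling, take $\Gamma=1$ and $\|Y\|_F^2=|V|$.

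*Step 1: bounded features.* Split each $v$ into $n_v=\max(1,\lceil\|Y_v\|^2\rceil)$ copies. Let $P$ be the isometry sending $e_v$ to $n_v^{-1/2}$ times the sum of its copies. Replace $B,Y,\phi_a$ by $PBP^\top,PY,P\phi_a$.

The hypotheses persist, because $\sigma(PYw)=P\sigma(Yw)$, $g(PBP^\top)P=Pg(B)$, $|PBP^\top|=P|B|P^\top$, and $V_0$ is not split. Now all rows of $Y$ have norm at most one, and $|V|\le2\|Y\|_F^2$.

*Step 2: a graph.* Let $\psi=(I-|B|)^{-1}\mathbf 1$, so that $\psi\ge\mathbf 1$. Define a graph on $V\times\{\pm1\}$ by
$$(A+I)_{(v,s),(w,s')}=2\psi_v\psi_w\,\sigma(ss'B_{vw})+\psi_v\mathbf 1\{v=w\}.$$
The row sums of $A+I$ are $2\psi_v^2$. Call $(v,s)\mapsto sf_v$ the *odd lift* of $f\in\mathbb R^V$. On odd lifts, $\tilde A$ acts as $B$.

Give $(v,+)$ the feature $(Y_v,0)$ and $(v,-)$ the feature $(0,Y_v)$. The odd lift of $\sigma(Yw)$ is then the difference of the neurons with weights $(w,0)$ and $(0,w)$.

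*Step 3: one block.* A *block* consists of two disjoint copies of this graph with identical features, labeled $+1$ and $-1$ respectively. It has $n=4|V|\le8\|Y\|_F^2$ nodes. Every network satisfies $\sum_vy_vf_v=0$ on a block.

Let $\rho=1/|V_0|$, and let $\xi$ be a Bernoulli($\rho$) sample of the block. Put
$$Z^\pm=\max_{\|w\|\le1}\ \pm\sum_v\xi_vy_v\big(g(\tilde A)\sigma(Xw)\big)_v\ \ge0.$$
Exchanging the two copies shows that $Z^+$ and $Z^-$ have the same law. Let $z_*^2$ be their second moment.

Let $f^a$ be the odd lift of $g(B)\phi_a$, placed on both copies. By Step 2,
$$Z^++Z^-\ge\max_a\Big|\sum_v\xi_vy_vf^a_v\Big|=\max_a\Big|\sum_v(\xi_v-\rho)y_vf^a_v\Big|.$$
Condition on the coordinates of $\xi$ in $V_0\times\{+\}$ of the first copy. Jensen's inequality gives
$$2z_*\ge|\tau|\,\mathbb E\max_{a\in V_0}|\xi_a-\rho|\ge|\tau|(1-\rho)(1-e^{-1})\ge|\tau|/4.\tag{5}$$

*Step 4: the instance.* Take $Q$ disjoint blocks with mutually orthogonal feature spaces, where $Q\to\infty$ through multiples of $|V_0|$. Add $nQ/2$ isolated edges, so that $N=2nQ$. Set
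$$m=\rho N,\qquad\eta=\frac{z_*\sqrt Q}m=\frac{z_*}{\sqrt{2n\rho m}}.$$

Since $g(B)\ne0$, there is $\lambda\in(-1,1)$ with $g(\lambda)\ne0$. Give each isolated edge the weight $(1-\lambda)/(1+\lambda)$, so that $(1,-1)$ is an eigenvector with eigenvalue $\lambda$. Label its endpoints by $\mathrm{sign}(g(\lambda))\cdot(1,-1)$. Give them the features $\eta e_*/|g(\lambda)|$ and $0$, where $e_*$ is one new unit direction. For large $Q$ this is a hinge instance.

For a network $f$ with first-layer columns $w_j$ and output weights $c_j$, let $\kappa=\sum_jc_j\sigma(\langle w_j,e_*\rangle)$. Then
$$\frac1N\sum_vy_vf_v=\frac{\eta\kappa}4.\tag{6}$$
By Cauchy–Schwarz, the part of $W_0$ orthogonal to $e_*$ has Frobenius norm at most $\sqrt{1-\kappa^2}$.

Let $Z_i^\pm$ be the variables of Step 3, evaluated on the trace of $S$ on block $i$. They are uniformly bounded, and the traces on any two blocks converge in law to independent Bernoulli samples. By Chebyshev's inequality, $Q^{-1}\sum_i(Z_i^\pm)^2\to z_*^2$ in probability. Likewise, each of the two types of endpoints of isolated edges makes up a fraction of $S$ tending to $1/4$.

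Apply Cauchy–Schwarz across blocks and then across neurons. With probability tending to one, all networks satisfy
$$\frac1m\sum_{v\in S}y_vf_v\le\eta\Big(\frac{|\kappa|}4+\sqrt{1-\kappa^2}+o(1)\Big).\tag{7}$$

*Step 5: the gap and the excess risk.* We work on the event of Step 4. Let $f'$ be the single neuron whose weight on block $i$ is a maximizer for $Z_i^+$, multiplied by $Z_i^+/(\sum_j(Z_j^+)^2)^{1/2}$. Its outputs are $O(Q^{-1/2})$, so the hinge loss is linear on them. Thus $R_N(f')=1$ and $\hat R_m(f')=1-(1+o(1))\eta$. In particular,
$$\Delta\ge(1+o(1))\eta.$$

Since $\ell_v(z)\ge1-y_vz$, every ERM satisfies $\frac1m\sum_{v\in S}y_v\hat f_v\ge(1+o(1))\eta$. By (7), its value of $\kappa$ is below $4/5$. By (6), $R_N(\hat f)\ge1-\eta/5$.

The neuron $f^\circ$ with weight $e_*$ has $R_N(f^\circ)=1-\eta/4$. Since $R_N=\rho\hat R_m+(1-\rho)R_u$ and $\hat R_m(\hat f)\le\hat R_m(f^\circ)$, we get
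$$\varepsilon_u(\hat f)\ge R_u(\hat f)-R_u(f^\circ)\ge\eta/20.$$

Both $\Delta$ and $\varepsilon_u(\hat f)$ are always nonnegative on hinge instances. Letting $Q\to\infty$ in either hypothesis of Theorem 3 gives $z_*\le20C_0\sqrt{2n}\,\rho^{1/2-\theta}$. Combine this with (5) and $n\le8\|Y\|_F^2$. ∎

Now fix $t>0$ and an integer period $d\ge2$. Let $b\in\mathbb R$ and $0<\beta'\le\beta$ satisfy
$$|b|+2\beta\cosh t+4\beta'<1.\tag{8}$$
For $n$ a multiple of $d$, let $J_n$ be the symmetric tridiagonal matrix on $\{0,\dots,n\}$ with diagonal $b$. Its entry at $(i-1,i)$ is $\beta_i=\beta'$ if $i\equiv1\pmod d$, and $\beta_i=\beta$ otherwise.

**Lemma 9.** *There is $C_1=C_1(C_0,t,d)$ such that, for $1\le i\le n$ and $k=\lceil i/d\rceil$,*
$$|g(J_n)_{0i}|\le C_1k^3\left(\frac{e^{-\gamma t(d-1)}}{\sqrt{1-e^{-2t}}}\right)^k.$$

*Proof.* *Step 1: one stage.* Let $M=\lceil e^{2t(d-1)}\rceil\ge2$. Let $\nu_r\propto e^{2tr}$ be a probability distribution on $[d]$. Then $M\nu_1\le2$ and $\nu_d\ge1-e^{-2t}$.

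A *particle* has a level $\lambda\in[d]$ with law $\nu$ and an independent uniform sign $s$. Consider two reversible Markov kernels on a particle.

- The first moves up one level with probability $e^t/(2\cosh t)$ and down otherwise, keeping the sign. If the move would leave $[d]$, it keeps the level and resamples the sign.
- The second keeps the level, and resamples the sign unless the level is $d$.

Let $(\Omega,\mathbb P)$ be the probability space of $M$ independent particles $(\lambda_a,s_a)$. Let $\mathsf P$ and $\Pi$ be the $M$-fold tensor powers of the two kernels. In the orthonormal basis of normalized point indicators of $L_2(\Omega)$, both are symmetric nonnegative matrices of norm one.

The functions
$$\varphi_r^a=\nu_r^{-1/2}\,s_a\mathbf 1\{\lambda_a=r\},\qquad a\in[M],\ r\in[d],$$
are orthonormal. Each depends on one particle, and resampling its sign averages it to zero. With $\varphi_0^a=\varphi_{d+1}^a=0$, direct computation gives
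$$(2\cosh t)\,\mathsf P\varphi_r^a=\varphi_{r-1}^a+\varphi_{r+1}^a,\qquad\Pi\varphi_r^a=\mathbf 1\{r=d\}\,\varphi_d^a.\tag{9}$$

Define $\Phi:\mathbb R^M\to L_2(\Omega)$ by $\Phi e_a=\varphi_1^a$. Then $\Phi^\top\varphi^a_r=\mathbf 1\{r=1\}e_a$. By independence,
$$\big\||\Phi|x\big\|^2=\|x\|^2+\nu_1\sum_{a\ne a'}x_ax_{a'}\le3\|x\|^2.\tag{10}$$

*Step 2: joining stages.* We join $\bar k=n/d$ stages, in the manner of Feynman's clock construction [7]. Let
$$\mathcal H_j=L_2(\Omega)^{\otimes j}\otimes(\mathbb R^M)^{\otimes(\bar k-j)},\qquad0\le j\le\bar k.$$
Let $V$ index the product basis of $\bigoplus_j\mathcal H_j$. Define the symmetric matrix $B$ as $bI$ plus the following blocks and the transposes of the off-diagonal ones.

- On $\mathcal H_j$ with $j\ge1$, apply $(2\beta\cosh t)\,\mathsf P$ to factor $j$.
- From $\mathcal H_j$ to $\mathcal H_{j+1}$, apply $\beta'\Phi$ to factor $j+1$ and, if $j\ge1$, apply $\Pi$ to factor $j$.

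By (8) and (10), $\||B|\|\le|b|+2\beta\cosh t+2\sqrt3\,\beta'<1$.

For $\mathbf a\in[M]^{\bar k}$, let $E_0^{\mathbf a}=e_{a_1}\otimes\dots\otimes e_{a_{\bar k}}$. For $j\in[\bar k]$ and $r\in[d]$, let
$$E^{\mathbf a}_{(j-1)d+r}=\varphi_d^{a_1}\otimes\dots\otimes\varphi_d^{a_{j-1}}\otimes\varphi_r^{a_j}\otimes e_{a_{j+1}}\otimes\dots\otimes e_{a_{\bar k}}.$$
All these vectors are orthonormal. By (9), $B$ acts as $J_n$ on the span of $E_0^{\mathbf a},\dots,E_n^{\mathbf a}$. Therefore
$$\langle E_0^{\mathbf a'},g(B)E_i^{\mathbf a}\rangle=g(J_n)_{0i}\,\mathbf 1\{\mathbf a=\mathbf a'\}.\tag{11}$$

*Step 3: representation by ReLU units.* Write $i=(k-1)d+r$. Let $V_0$ consist of the basis vectors $E_0^{\mathbf a}$ with $a_{k+1}=\dots=a_{\bar k}=1$, so that $|V_0|=M^k$.

For $\omega\in\Omega^k$, give the node $(\omega,1,\dots,1)$ of $\mathcal H_k$ the feature
$$\sqrt{\mathbb P^{\otimes k}(\omega)}\ (1,e_{\omega_1},\dots,e_{\omega_k}).$$
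Give all other nodes the feature $0$. Then $\|Y\|_F=\sqrt{k+1}$.

For $E_0^{\mathbf a}\in V_0$, the vector $E_i^{\mathbf a}$ is supported on these nodes. Its entries are
$$\sqrt{\mathbb P^{\otimes k}(\omega)}\ \nu_d^{-(k-1)/2}\nu_r^{-1/2}\prod_{j\le k}\chi_j(\omega_j)$$
for some functions $\chi_j:\Omega\to\{0,\pm1\}$. Moreover,
$$\prod_j\chi_j=\Psi_k\Big(\sum_j\big[\mathbf 1\{\chi_j=-1\}+(k+1)\mathbf 1\{\chi_j=0\}\big]\Big).$$
The argument of $\Psi_k$ is linear in $(e_{\omega_1},\dots,e_{\omega_k})$, with coefficients at most $k+1$. By (3) and homogeneity, $E_i^{\mathbf a}$ has the form required in Lemma 8, with
$$\Gamma=4(k+1)^{5/2}\,|\Omega|^{1/2}\,\nu_1^{-1/2}\,\nu_d^{-k/2}.$$

By (11), Lemma 8 applies with $\tau=g(J_n)_{0i}$. The claim follows because $|V_0|^{\theta-1/2}=M^{-k\gamma/2}\le e^{-\gamma t(d-1)k}$. ∎

*Proof of Theorem 3.* *Step 1: bounded interpolants.* Define polynomials by $p_{-1}=0$, $p_0=1$ and
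$$\beta_{i+1}p_{i+1}(z)=(z-b)p_i(z)-\beta_ip_{i-1}(z).$$
Then $p_i(J_n)e_0=e_i$. Hence $P_n=\sum_{i\le n}g(J_n)_{0i}\,p_i$ satisfies $P_n(J_n)e_0=g(J_n)e_0$. Since $e_0$ is cyclic, $P_n$ agrees with $g$ at the $n+1$ distinct eigenvalues of $J_n$.

Fix $\alpha>0$ and consider the ellipse $\mathcal E=\{b+2\beta\cosh\zeta:|\mathrm{Re}\,\zeta|<\alpha\}$. On it, the recursion advances the vector $(p_i,\beta_ip_{i-1}/\beta)$ by the matrix
$$\begin{pmatrix}\beta/\beta_{i+1}&0\\0&\beta_{i+1}/\beta\end{pmatrix}\Theta,\qquad\Theta=\begin{pmatrix}2\cosh\zeta&-1\\1&0\end{pmatrix}.$$
Up to sign, the nonzero entries of $\Theta^j$ are sums $\sum_{l=0}^he^{(h-2l)\zeta}$ with $h\le j$. So $\|\Theta^j\|\le2(j+1)e^{j\alpha}$.

Each full or partial period contains one nontrivial diagonal factor. Therefore
$$|p_i|\le\big(8d\,(\beta/\beta')\,e^{d\alpha}\big)^{\lceil i/d\rceil}\quad\text{on }\mathcal E.$$
We also have $|g(J_n)_{00}|\le\|g\|_\infty$. By Lemma 9, the polynomials $P_n$ are uniformly bounded on $\mathcal E$ whenever (8) holds and
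$$8d\,(\beta/\beta')\,e^{d\alpha-\gamma t(d-1)}<\sqrt{1-e^{-2t}}.\tag{12}$$
The bound is independent of $n$, and depends on $b,\beta,\beta'$ only through $\beta/\beta'$.

*Step 2: $g$ is real-analytic.* Fix $x_0\in(-1,1)$. Take $d=2$, $\alpha=1$ and $\beta'=\beta$. Since $\gamma>0$, we can choose $t$ large enough for (12). Then choose $\beta_*>0$ so small that (8) holds for all $(b,\beta)$ near $(x_0,\beta_*)$.

For these parameters, the polynomials $P_n$ are uniformly bounded on a fixed complex neighborhood of $I=[x_0-\beta_*,x_0+\beta_*]$. They are therefore uniformly Lipschitz on $I$.

The interpolation points are $b+2\beta\cos\frac{j\pi}{n+2}$, and they become dense in $I$. Given two points of $I$, a large $n$ and a small change of $(b,\beta)$ make both of them interpolation points. Hence $g$ is Lipschitz on $I$.

Now fix $(b,\beta)=(x_0,\beta_*)$. By Montel's theorem, a subsequence of the $P_n$ converges locally uniformly to a holomorphic function. This limit equals $g$ on $I$, by continuity and density of the interpolation points. So $g$ is real-analytic on $(-1,1)$.

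*Step 3: continuation to $D_\theta$.* Fix any $t>0$, $0<\alpha<\gamma t$ and $0<\beta<1/(2\cosh t)$, and set $b=0$. Choose $\beta'\le\beta$ small enough for (8), and then $d$ large enough for (12). A subsequence of the $P_n$ converges locally uniformly on $\mathcal E$ to a holomorphic function $P$.

By Step 2, $g$ extends holomorphically to a neighborhood of $[-2\beta,2\beta]$. The function $P_n-g$ has at least $n+1$ zeros in this segment. Hurwitz's theorem forces $P=g$ near the segment. By the identity theorem, $P=g$ on all of $\mathcal E\cap\mathbb R$.

As $t,\alpha,\beta$ vary, these ellipses cover $D_\theta$. Any two intersect in a convex set containing a real interval, so the extensions agree. ∎

*Proof of Theorem 4.* If $\theta<\theta(g)$, Theorem 3 shows that (2) fails on hinge instances, both for $\Delta$ and for every ERM. For $\theta=1/2$, both bounds hold by Theorem 1, because $\|g(\tilde A)\|\le\|g\|_\infty$.

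Let $\theta(g)<\theta<1/2$. Then $g$ extends to $D_{\theta_0}$ for some $\theta_0<\theta$, and also to small discs about $\pm1$. The intersection of either disc with $D_{\theta_0}$ is connected, since each of its points is joined vertically within it to a real interval. The extensions therefore agree. By Lemma 5, $g$ is holomorphic on a neighborhood of $K_\theta$. Theorems 1 and 2 now give both bounds. ∎

*Proof of Proposition 1.* Let $k$ be odd. The nodes are the triples $(\omega,j,s)\in\{0,1\}^k\times\{0,\dots,k\}\times\{\pm1\}$, so $N=2(k+1)2^k$. There are three kinds of edges.

- Join $(\omega,j-1,s)$ to $(\omega',j,(-1)^{\omega_j\omega'_j}s)$ whenever $\omega$ and $\omega'$ agree outside coordinate $j$.
- Join $(\omega,j,+)$ to $(\omega,j,-)$.
- For $j\in\{0,k\}$, join $(\omega,j,s)$ to both nodes $(\omega\oplus e_1,j,\pm)$.

The graph is simple and 5-regular, so $\tilde A=(A+I)/6$. On odd lifts, the second kind of edge cancels $I$ and the third contributes zero. What remains is the block $\frac{\sqrt2}6\mathsf H_j$ between levels $j-1$ and $j$, where $\mathsf H_j$ is the orthogonal Hadamard matrix on bit $j$.

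Conjugate level $j$ by $\mathsf H_1\cdots\mathsf H_j$. The operator becomes $I\otimes J$, where $J$ is a positive multiple of the adjacency matrix of a path. So on odd lifts, the block of $g(\tilde A)$ from level $k$ to level $0$ is $g(J)_{0k}\,\mathsf H_1\cdots\mathsf H_k$. With $\alpha=\pi/(k+2)$, the sine eigenbasis of the path gives
$$|g(J)_{0k}|=\frac2{k+2}\,\Big|\sum_{j=1}^{(k+1)/2}(-1)^j\sin^2j\alpha\Big|=\frac{1+1/\cos\alpha}{2(k+2)}\ge\frac1{k+2}.$$

Put the features $(1,\omega)/\sqrt{k+1}$ on level $k$ and zero elsewhere, and lift them as in Step 2 of Lemma 8. By (3), the odd lift of the parity $\omega\mapsto(-1)^{\langle a,\omega\rangle}$ on level $k$ is a sum of neurons with $\sum_j|c_j|\|w_j\|\le Ck^{5/2}$. The Hadamard transform sends this parity to $2^{k/2}e_a$.

Let $V_0=\{(a,0,+):a\in\{0,1\}^k\}$. By (1), for each $a$ there is $f^a\in\mathcal F_g$ equal to $he_a$ on $V_0$, where $h=c\sqrt N/k^4$. Use the hinge loss with label $+1$ on $V_0$ and the zero loss elsewhere.

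By absolute convexity, $\mathcal F_g$ contains a vector $f$ equal to $\min(1,h/m)\mathbf 1_S$ on $V_0$. It satisfies
$$R_u(f)=R_u(0),\qquad\hat R_m(f)=\hat R_m(0)-\min(1,h/m)\,\frac{|S\cap V_0|}m.$$
Since $\mathbb ER_u(0)=\mathbb E\hat R_m(0)$, we obtain $\mathbb E\Delta\ge\min(1,h/m)/(2k+2)$. ∎

### C.2 Proofs of Subsection 4.2

*Proof of Theorem 5.* Let $w=\sqrt L\prod_l\|g_l\|_\infty$. Apply Lemma 7 with $\rho=1$ and $\theta=1/2$, and then Lemma 4. This gives sets $F_s$ and nearest-point maps $\pi_s:\mathcal F\to F_s$ with
$$\sup_f\sum_{s\ge0}2^{s/2}\|f-\pi_sf\|_N\le Cw.\tag{13}$$
They depend only on the graph and the features. Write $F_0=\{f_0\}$ and $s_*=\lfloor\log_2m\rfloor$.

For $1\le s\le s_*$, put $d_s(f)=\|\pi_sf-\pi_{s-1}f\|_N$. Let $h^{s,f}$ be the vector $\ell(\pi_sf)-\ell(\pi_{s-1}f)$, clipped coordinatewise at $\pm d_s(f)\sqrt{m/2^s}$. The learner returns a minimizer $\tilde f$ of
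$$\tilde R(f)=\sum_{s=1}^{s_*}\frac1m\sum_{v\in S}h_v^{s,f}.$$
This function uses only training labels and takes finitely many values.

Before clipping, the increment has $\|\cdot\|_N$-norm at most $d_s(f)$. Clipping therefore changes its average over all nodes by at most $d_s(f)\sqrt{2^s/m}$.

At level $s$ there are at most $2^{2^{s+1}}$ increments. Apply Lemma 3 to each with $x=y2^s$, where $y\ge3$, and take a union bound. With probability at least $1-Ce^{-y}$, every sampling error is at most $2y\,d_s(f)\sqrt{2^s/m}$.

By (13), we have $\sum_s2^{s/2}d_s(f)\le Cw$ and $|R_N(f)-R_N(\pi_{s_*}f)|\le Cw/\sqrt m$. Summing over $s$ and integrating over $y$ gives
$$\mathbb E\sup_f\big|\tilde R(f)-R_N(f)+R_N(f_0)\big|\le Cw/\sqrt m.$$
Hence $\mathbb ER_N(\tilde f)-\inf_fR_N(f)\le Cw/\sqrt m$.

Finally, $R_u-R_N=\rho(R_u-\hat R_m)$. Apply Theorem 1 with $\theta=1/2$ to the losses $\ell_v$ and $-\ell_v$. It shows that passing from excess risk in $R_N$ to excess risk in $R_u$ costs at most $Cw/\sqrt N$ in expectation. ∎
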